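# A Sharp Threshold for Plug-and-Play Optimal Control of Current-Limited Converters on Strong Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single current-limited converter can be steered safely to the operating point that best matches its setpoints, and simulations suggest that networks of such converters also settle. We ask when any local controller can guarantee this for networks of every size.

We answer the question for $(P,V^2)$ tracking by converters with a common rating, inductive filter $x$ and voltage weight $\gamma$, on quasi-steady-state $RL$ networks with short-circuit ratio at least $1/X$. The ratio $X/x$ is fixed, while $x$, the regularization and the open-circuit voltage deviations are sufficiently small. If $X^2<16\gamma x(x+X)$, a first-order local controller is safe and converges to a unique equilibrium, at a rate independent of the network and the setpoints. If $X^2>16\gamma x(x+X)$, every smooth, nondegenerate local controller that is optimal on an infinite bus is unstable on some network with a unique equilibrium, whatever its order or tuning. On this side of the threshold, finding an approximate equilibrium is also PPAD-complete.

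## I. Introduction

Converters are designed and tested one at a time, but they operate in large numbers on networks that their designers never see. Their current limits make this difficult. When a setpoint becomes infeasible, a converter must give up power, voltage, or some of each, and its choice changes the conditions faced by all the others.

Streitmatter, Joswig-Jones and Zhang proposed making this choice optimally [1], [2]. They showed that the output region of one converter on an infinite bus is convex, and derived a safe controller that converges to the optimum. They observed convergence with four converters on the IEEE 14-bus system and left open the design of controllers with network guarantees.

Network stability results are available for particular limiting schemes [3]–[5], and decentralized certificates give sufficient conditions for a given device [6], [7]. In linearized models, local Volt/VAr control can be analyzed through a convex potential [8], although local rules can miss feasible voltage profiles [9]. These results do not decide whether some controller can combine optimality under saturation with stability on a whole class of networks.

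We show that on strong grids the answer is decided by the inequality
$$X^2<16\gamma\,x\,(x+X). \tag{1}$$
Here $x$ is the common inductive filter, $\gamma$ is the weight on voltage error, and $X$ bounds the network impedance. The results are asymptotic: $X/x$ is fixed, and $x$, the regularization and the open-circuit voltage deviations are small.

When (1) holds, a simple controller works on every network in the class. When it is strictly reversed, no smooth, nondegenerate optimal local controller does, including the algorithm of [1]. Even a central computer then faces a PPAD-complete problem. Unlike the NP-hardness of AC feasibility [10], this concerns a solution that always exists and has voltages near nominal. In particular, no bound on the short-circuit ratio alone can guarantee convergence.

The negative result is in the spirit of those for uncoupled learning in games [11], [12]. There, destabilizing payoffs can be chosen freely. Here all converters have the same cost and interact only through a passive reciprocal circuit.

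Section II gives the model. Section III finds the sharp bound on the sensitivity of the optimal current to voltage. Section IV gives the controller below the threshold, Section V proves the impossibility results above it, and Section VI concludes.

## II. Model and Problem Formulation

### A. Converter and Network Model

We use the balanced quasi-steady-state model of [1] in per unit, writing dq vectors as complex numbers. A converter injects current $I$ into a bus with voltage $E$ through a filter $jx$. Its voltage and outputs are
$$V=E+jxI,\qquad P+jQ=VI^*,\qquad v=|V|^2 .$$
A current is *safe* if $|I|\le 1$.

There are $n$ converters on a network of $RL$ lines and $RL$ shunt loads with one infinite bus. Their bus voltages satisfy
$$\mathbf E=\mathbf E^{\rm oc}+Z\mathbf I,\qquad Z=Z^\top,\quad \operatorname{Im}Z\succeq0 . \tag{2}$$
Let $\mathcal N(X,\delta)$ be the class of such networks, of any size and topology, with
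$$\max_k\sum_l|Z_{kl}|\le X,\qquad \max_k|E^{\rm oc}_k-1|\le\delta .$$
The first condition says that the multi-converter short-circuit ratio is at least $1/X$. With $\kappa=X/x$, inequality (1) reads
$$\kappa<\kappa_c:=8\gamma+4\sqrt{4\gamma^2+\gamma}.$$
For $\gamma=0.01$, $0.1$ and $1$, the values of $\kappa_c$ are about $0.49$, $2.3$ and $16.9$.

### B. Optimal Control Problem

Each converter solves the $(P,V^2)$ tracking problem of [1], with its own bus in the role of the grid:
$$T(E)=\arg\min_{|I|\le1} f(I;E),\qquad f=\tfrac12(P-\bar P)^2+\tfrac\gamma2(v-\bar v)^2+\rho|I|^2 . \tag{3}$$
Here $\gamma>0$, and $\rho\ge0$ is the trace regularization of [1]. The parameters $x,\gamma,\rho$ are common to all converters, while the setpoints may differ.

A safe $\mathbf I$ is an *$\varepsilon$-equilibrium* if $|I_k-T_k(E_k)|\le\varepsilon$ for all $k$, and an *equilibrium* if this holds with $\varepsilon=0$. Section V-D considers converters that also account for their own effect on the bus voltage.

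### C. Local Controllers

A *local controller* has a state $\xi$ of any finite dimension, with
$$\dot\xi=g(\xi,E)\quad\text{or}\quad \xi^+=\xi+g(\xi,E),\qquad\qquad I=h(\xi)-y_cE . \tag{4}$$
The constant $y_c$ is zero for a current-source implementation and is an $RL$ admittance for a voltage-source implementation.

The controller is *optimal* if, for each constant $E$ near $1$, it has a rest point $\xi(E)$, continuous in $E$, at which $I=T(E)$. A network equilibrium is *unstable* if the closed loop, linearized at the states $\xi(E_k)$, has an exponentially growing mode.

An optimal controller is *regular* if, whenever the current limit in (3) has a positive multiplier, $g$ and $h$ are $C^1$ near the rest point and $\partial g/\partial\xi$ is nonsingular there. This is what we mean by smooth and nondegenerate. The controller may switch at the onset of saturation, and nonsingularity holds whenever the rest point is exponentially stable on an infinite bus.

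## III. Sensitivity of the Optimal Current

Problem (3) is invariant under rotation, so first take $E=u>0$ and $I=p-jq$. Then
$$P=up,\qquad v=u^2+2xuq+x^2(p^2+q^2).$$
Let $\lambda\ge0$ be the multiplier of $|I|^2\le1$, and assume $u>x$. Substituting the stationarity condition in $q$ into the one in $p$ puts the KKT conditions in the form
$$\big(\bar P-P,\ 2\gamma x(\bar v-v)\big)=2\nu\,(p,q),\qquad \nu=\frac{\rho+\lambda}{u+xq},\qquad \lambda(1-|I|^2)=0. \tag{5}$$

Let $t_-<0<t_+$ be the roots of $16\gamma t(t+1)=1$. They satisfy $t_++t_-=-1$ and $t_+=1/\kappa_c$. The symbol $\Delta$ denotes a difference between two states.

**Lemma 1.** *There is $\delta_0>0$, depending only on $\gamma$, such that the following holds for all setpoints when $x,\rho\le\delta\le\delta_0$.*

*(a) On the annulus $\mathcal A=\{E:\big||E|-1\big|\le\delta_0\}$, the minimizer $T(E)$ is the only safe solution of the KKT conditions. It is continuous in $E$, $\rho$ and the setpoints.*

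*(b) For any two voltages within $\delta$ of $1$, there is $t\in[t_-,t_+]$ such that*
$$x\,\Delta T=-j\,t\operatorname{Re}\Delta E+O(\delta)|\Delta E|, \tag{6}$$
*with a constant depending only on $\gamma$.*

*(c) $T$ is real-analytic where $\lambda>0$. If the multiplier at $E$ is $\lambda_0$ for $\rho=0$, then $T(E)$ is unchanged for $\rho<\lambda_0$, with multiplier $\lambda_0-\rho$.*

*Proof.* Take solutions $i=(p,q)$ and $i'=(p',q')$ of (5) at real voltages within $\delta$ of $1$. Put
$$y=x\Delta q,\qquad M=|\Delta u|+|\Delta p|+|y|,\qquad b=1/(u+xq)\in[\tfrac12,2].$$
The vector $\lambda b\,i$ lies in the normal cone of the disc at $i$, so $\Delta(\lambda b\,i)\cdot\Delta i\ge0$. Also,
$$\Delta(b\,i)\cdot\Delta i\ge b|\Delta i|^2-|\Delta b||\Delta i|\ge-\tfrac12(\Delta b)^2,\qquad |\Delta b|\le4M.$$
Subtracting the two copies of (5) and taking the inner product with $\Delta i$ therefore gives
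$$\Delta P\,\Delta p+2\gamma\,y\,\Delta v\le O(\delta)M^2 .$$
Now $\Delta P=\Delta p+p'\Delta u+O(\delta M)$ and $\Delta v=2(\Delta u+y)+O(\delta M)$. Completing squares and using $|p'|\le1$,
$$\big(\Delta p+\tfrac12p'\Delta u\big)^2+4\gamma\big(y+\tfrac12\Delta u\big)^2\le\big(\tfrac14+\gamma\big)(\Delta u)^2+O(\delta)M^2 .$$

For small $\delta_0$ this implies $M=O(|\Delta u|)$. Taking $\Delta u=0$ gives uniqueness, and continuity follows by compactness. This proves (a).

The same inequality gives $y=(t+O(\delta))\Delta u$ for some $t\in[t_-,t_+]$. Part (b) follows from $T(E)=(E/|E|)\,T(|E|)$, from $\Delta|E|=\operatorname{Re}\Delta E+O(\delta)|\Delta E|$, and from $x\le\delta$.

For (c), set $p^2+q^2=1$ in the first equation of (5), and regard these as three equations in $(p,q,\nu)$. They do not contain $\rho$. Up to nonzero scalings of rows and columns, their Jacobian is $\operatorname{diag}(u+2\nu,\,4\gamma x^2u+2\nu)\succ0$ bordered by $(p,q)\ne0$, so it is nonsingular. The implicit function theorem and (a) give both claims. ∎

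By Brouwer's theorem, every network in $\mathcal N(X,\delta)$ with $X+\delta\le\delta_0$ therefore has an equilibrium.

A positive $t$ in (6) describes positive feedback. A voltage dip calls for more active current, which displaces reactive current and deepens the dip, much as in limit-induced voltage collapse [13]. The next lemma shows that the bound $t_+$ is sharp. Behind any reactance above $\kappa_cx$, a converter can respond to the source voltage with infinite slope.

**Lemma 2.** *Fix $\kappa_1>\kappa_c$ and $\rho=0$. Let $z=x^2+j\kappa_1x$ and $\Psi(E)=E-zT(E)$. For every sufficiently small $x$ there are setpoints $\bar P,\bar v=1+O(x^2)$ such that each $F$ near the unit circle has exactly one preimage $\Phi(F)\in\mathcal A$ under $\Psi$. There is an analytic curve $\Gamma(\sigma)=E^0+r\sigma+O(\sigma^2)$, with $r\neq0$, such that*
$$\Phi(F)=\frac{F}{|F|}\times\begin{cases}\Gamma\big(\sqrt{1-|F|}\big), & |F|\le1,\\[2pt] E^0+O(|F|-1), & |F|\ge1.\end{cases} \tag{7}$$
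*The multiplier $\lambda$ is positive when $|F|<1$. The neighborhood and the constants in these expansions may depend on $x$.*

The proof is in Appendix A.

## IV. Dynamic Controller Below the Threshold

Each converter measures its bus voltage, solves (3), and moves part of the way to the solution:
$$I_k^+=I_k+\alpha\big(T_k(E_k)-I_k\big),\qquad 0<\alpha\le1 . \tag{8}$$
This is an optimal local controller, and it is regular by Lemma 1(c).

**Theorem 1.** *Let $\kappa<\kappa_c$. There are positive constants $\delta,\alpha_0,c,C$, depending only on $\gamma$ and $\kappa$, with the following property. If $x,\rho\le\delta$, then every network in $\mathcal N(\kappa x,\delta)$ has exactly one equilibrium $\mathbf I^\circ$ for every choice of setpoints. For $\alpha\le\alpha_0$, every trajectory of (8) that starts safe stays safe, and after $N$ steps*
$$\|\mathbf I^N-\mathbf I^\circ\|_2\le C(1-c\alpha)^N\,\|\mathbf I^0-\mathbf I^\circ\|_2 .$$

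*Proof.* The update is a convex combination of safe currents, so it is safe. We show that it is a contraction by a sector argument, as for neural networks with symmetric weights [14].

Write $Z/x=\hat R+j\hat X$. By symmetry, $\|Z/x\|_2\le\kappa$ and $0\preceq\hat X\preceq\kappa\,\mathrm{Id}$. All bus voltages lie within $(1+\kappa)\delta$ of $1$. For two safe states with $\Delta\mathbf I=\mathbf a-j\mathbf d$, Lemma 1(b) gives
$$\Delta\mathbf T=-j\,\Theta(\hat R\mathbf a+\hat X\mathbf d)+O(\delta)\|\Delta\mathbf I\|_2,$$
where $\Theta$ is diagonal with entries in $[t_-,t_+]$. With $\mathbf b=\Theta\hat X\mathbf d-\mathbf d$, the update becomes
$$\frac{\mathbf a^+-\mathbf a}{\alpha}=-\mathbf a+O(\delta\|\Delta\mathbf I\|),\qquad \frac{\mathbf d^+-\mathbf d}{\alpha}=\mathbf b+O(\|\mathbf a\|+\delta\|\Delta\mathbf I\|).$$

Let $A_\pm=\mathrm{Id}-t_\pm\hat X$. Since $(\Theta-t_-\mathrm{Id})(\Theta-t_+\mathrm{Id})\preceq0$, we have $(\mathbf b+A_-\mathbf d)^\top(\mathbf b+A_+\mathbf d)\le0$. Using $A_++A_-=2\,\mathrm{Id}+\hat X$, we obtain
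$$\mathbf d^\top(2\,\mathrm{Id}+\hat X)\,\mathbf b\le-\mathbf d^\top A_-A_+\mathbf d\le-(1-\kappa/\kappa_c)\|\mathbf d\|^2 .$$

Define $\mathcal V=\beta\|\mathbf a\|^2+\mathbf d^\top(2\,\mathrm{Id}+\hat X)\mathbf d$ with $\beta\ge1$. For a constant $C_1(\gamma,\kappa)$,
$$\frac{\mathcal V^+-\mathcal V}{2\alpha}\le-\beta\|\mathbf a\|^2-\Big(1-\frac{\kappa}{\kappa_c}\Big)\|\mathbf d\|^2+C_1\|\mathbf a\|\|\mathbf d\|+C_1\beta(\delta+\alpha)\|\Delta\mathbf I\|^2 .$$
Choose $\beta$ large, and then $\delta$ and $\alpha_0$ small. The right side is then at most $-c\mathcal V$. So (8) contracts the safe set by a factor $1-c\alpha$ in the norm $\sqrt{\mathcal V}$, which is equivalent to the Euclidean norm uniformly in $n$. Banach's fixed-point theorem completes the proof. ∎

## V. Impossibility Above the Threshold

Our main result is that no other design improves the threshold of Theorem 1.

**Theorem 2.** *Let $\kappa>\kappa_c$, and let $\delta$ and $x$ be sufficiently small. There are setpoints, a constant $\rho_0>0$, and networks $\mathcal R_m\in\mathcal N(\kappa x,\delta)$ of $3m$ converters, all with these setpoints, such that for every $\rho\in[0,\rho_0]$:*

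*(a) For every odd $m$, $\mathcal R_m$ has exactly one equilibrium.*

*(b) For every regular optimal local controller, used by all the converters, this equilibrium is unstable for all sufficiently large odd $m$.*

The networks do not depend on the controller, although the required size may. The following lemma, proved in Appendix B, shows that the theorem applies to the controller of [1].

**Lemma 3.** *Algorithm 1 of [1], applied to (3) with the measured bus voltage, is a regular optimal local controller for every step size at most the reciprocal of the smoothness constant of its objective.*

The next result applies equally to nonsmooth, adaptive and communicating controllers.

**Theorem 3.** *Let $\kappa,\delta,x$ be as in Theorem 2, with $\gamma$ and $x$ rational. There are rational setpoints and constants $\varepsilon,\rho_0>0$ such that the following problem is PPAD-complete for every rational $\rho\in[0,\rho_0]$. Given a network in $\mathcal N(\kappa x,\delta)$ with rational data, whose converters all have these setpoints, find an $\varepsilon$-equilibrium.*

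Hence, unless all of PPAD is solvable in polynomial time, no efficiently simulable deterministic controller reaches an $\varepsilon$-equilibrium on every such network in polynomially many steps. Below the threshold, $O(\log(n/\varepsilon))$ steps of (8) suffice.

### A. Building Logic from Identical Converters

Fix $\kappa_1\in(\kappa_c,\kappa)$, and take $z$, the setpoints, $E^0$ and $r$ from Lemma 2. Unless stated otherwise, $T$ refers to $\rho=0$. We first show that any weak symmetric coupling can be built from passive elements.

**Lemma 4.** *Let $\Omega$ be complex symmetric with zero diagonal. If $\zeta_0=\max_k\big(|J_k-1|+\sum_l|\Omega_{kl}|\big)$ is below a constant independent of $n$, then*
$$E_k-zI_k=J_k+\sum_l\Omega_{kl}E_l \tag{9}$$
*are the equations of a network in $\mathcal N(\kappa x,\delta)$.*

*Proof.* Let $y=1/z$, and give the infinite bus the voltage $E_\infty=1+x$. Two buses can be joined by a line, or by a T-section with arms $y_a$ whose midpoint is tied to the infinite bus through $y_b$. The T-section has transfer admittance $y_a^2/(2y_a+y_b)$.

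The line $1-j$ and the sections $(y_a,y_b)=(1,-4j)$ and $(-j,4)$ have transfer admittances
$$1-j,\qquad (1+2j)/10,\qquad -(2+j)/10 .$$
These positively span $\mathbb C$. Scaled copies in parallel therefore realize the transfer admittance $y\Omega_{kl}$ for every pair, and add a self-admittance $y_k^s=O(\zeta_0)$ at bus $k$.

Connect bus $k$ to the infinite bus through
$$y_k^\infty=yJ_k/E_\infty-y_k^s+y\sum_l\Omega_{kl},$$
and add the shunt load $y-y_k^\infty-y_k^s$. Kirchhoff's current law is then (9). These two admittances are within $O(\zeta_0)$ of $y/(1+x)$ and $xy/(1+x)$. Since $\operatorname{Re}y>0>\operatorname{Im}y$, both are $RL$ elements.

Finally, $Z=z(\mathrm{Id}-\Omega)^{-1}$ and $\mathbf E^{\rm oc}=(\mathrm{Id}-\Omega)^{-1}\mathbf J$. As $|z|<\kappa x$ for small $x$, both inequalities defining the class hold strictly. ∎

Although $\Omega$ is symmetric, differences in voltage angle can make the influence between converters one-way to leading order. Consider a loop-free directed graph with weights $w_{kl}\in\{0,\tfrac65,2\}$ from $l$ to $k$, in which each vertex has at most four neighbors. Color it properly with colors $0,\dots,4$. Let $\varphi_k$ be the color of $k$ times a small fixed angle $\varphi>0$.

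For adjacent $k,l$, define $K_{kl}=K_{lk}$ by
$$\operatorname{Re}\big(K_{kl}\,r\,e^{j(\varphi_l-\varphi_k)}\big)=w_{kl},\qquad \operatorname{Re}\big(K_{kl}\,r\,e^{j(\varphi_k-\varphi_l)}\big)=w_{lk}. \tag{10}$$
These two real equations are independent because $\sin2(\varphi_l-\varphi_k)\ne0$. Set the other entries of $K$ to zero. For small $\tau>0$, Lemma 4 with $\Omega=\tau K$ realizes
$$E_k-zI_k=(1-\tau^2)e^{j\varphi_k}+\tau\sum_lK_{kl}\big(E_l-E^0e^{j\varphi_l}\big). \tag{11}$$
From here on, constants may depend on everything chosen before $\tau$, but not on the graph.

**Lemma 5.** *Suppose $\mathbf I$ is safe, $E_k\in\mathcal A$ and $|I_k-T(E_k)|\le\tau^3$ for all $k$, and (11) holds with error at most $\tau^3$. Then $s_k=\tau^{-1}\sqrt{(1-|\Psi(E_k)|)_+}$ satisfies*
$$s_k^2=\Big(1-\sum_lw_{kl}s_l\Big)_++O(\tau),\qquad E_ke^{-j\varphi_k}=E^0+\tau rs_k+O(\tau^2). \tag{12}$$

*Proof.* Put $F_k=\Psi(E_k)e^{-j\varphi_k}$ and $U_k=E_ke^{-j\varphi_k}-E^0$. Then
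$$F_k=1-\tau^2+\tau\sum_lK_{kl}e^{j(\varphi_l-\varphi_k)}U_l+O(\tau^3). \tag{13}$$
In particular $F_k=1+O(\tau)$, so (7) applies and gives $U_k=\tau rs_k+O(|F_k-1|)$.

It follows that $\|U\|_\infty^2\le C(\tau\|U\|_\infty+\tau^2)$. Hence $U_k=O(\tau)$ and $F_k=1+O(\tau^2)$, which gives the second claim. By (10) and (13),
$$1-|F_k|=1-\operatorname{Re}F_k+O(\tau^4)=\tau^2\Big(1-\sum_lw_{kl}s_l\Big)+O(\tau^3).$$
Taking positive parts gives the first claim. ∎

We take $\tau$ so small that the error in the first equation of (12) is at most $10^{-4}$.

### B. Proof of Theorem 2

Let $\mathcal R_m$ be the network (11) for a directed cycle of length $3m$, with $w_{k,k-1}=2$ and colors $k \bmod 3$. This is a ring oscillator. The same cyclic pattern underlies the games in [11], [12]. Let $s_\circ=\sqrt2-1$, so that $s_\circ^2=1-2s_\circ$.

*Step 1: locating the equilibria.* Let $m$ be odd, and consider a $\tau^3$-equilibrium. If some $s_k\ge\frac12$, then (12) gives $s_{k+1}\le0.01$ and $s_{k+2}\ge0.9$. This alternation cannot continue around an odd cycle. Thus all $s_k<\frac12$, and
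$$2(s_{k-1}-s_\circ)=-(s_k+s_\circ)(s_k-s_\circ)+O(\tau).$$
Since $s_k+s_\circ<1$, we get $\max_k|s_k-s_\circ|=O(\tau)$.

By Lemma 2, all multipliers then exceed a positive constant $\lambda_{\min}$ independent of $m$. Choose $\rho_0<\lambda_{\min}$ so small that regularization changes $T$ by at most $\tau^3$ on $\mathcal A$. By Lemma 1(c), the equilibria for $\rho\le\rho_0$ are those for $\rho=0$, and the maps $T$ agree near them. We may therefore compute with $\rho=0$.

*Step 2: uniqueness.* Write $F_k=(1-\tau^2s_k^2)e^{j\tau^2\theta_k}$, where $\theta_k=O(1)$. At an equilibrium, (13) holds without error. Substituting (7) and dividing by $\tau^2$ gives
$$G_k:=1-s_k^2-2s_{k-1}+j\Big(\theta_k-\sum_lw'_{kl}s_l\Big)+\tau\,\mathcal E_k(s,\theta,\tau)=0, \tag{14}$$
where $w'_{kl}=\operatorname{Im}\big(K_{kl}re^{j(\varphi_l-\varphi_k)}\big)$. Each $\mathcal E_k$ is one of three analytic functions of $\tau$ and the variables at $k-1,k,k+1$. Its derivatives are thus bounded uniformly in $m$.

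Subtract (14) for two equilibria, and let $D=\|\Delta s\|_\infty+\|\Delta\theta\|_\infty$. The real part reads
$$2\Delta s_{k-1}+(s_k+s_k')\Delta s_k=O(\tau D),$$
so $\|\Delta s\|_\infty=O(\tau D)$. The imaginary part gives the same bound for $\Delta\theta$. Hence $D=0$. With Brouwer's theorem, this proves (a).

Repeating the equilibrium of $\mathcal R_1$ periodically gives an equilibrium of every $\mathcal R_m$, including even $m$. We use this equilibrium below.

*Step 3: a determinant on $\mathcal R_2$.* Regard all maps as real-linear. Let $T'$, $\Psi'=\mathrm{Id}-zT'$ and $\Phi'=(\Psi')^{-1}$ be the block-diagonal Jacobians at the equilibrium.

Up to conjugation by the rotations $e^{j\varphi_k}$, the Jacobian of $\tau^2G$ with respect to $F$ is $\mathrm{Id}-\Omega\Phi'$. As $\tau\to0$, the Jacobians of $G$ and $F/\tau^2$ with respect to $(s,\theta)$ tend to
$$\begin{bmatrix}-2s_\circ\mathrm{Id}-2\Pi&0\\-w'&\mathrm{Id}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-2s_\circ\mathrm{Id}&0\\0&\mathrm{Id}\end{bmatrix},$$
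where $\Pi$ is the cyclic shift. On the six-converter ring $\mathcal R_2$, therefore,
$$\det(\mathrm{Id}-\Omega\Phi')\ \longrightarrow\ \det(\mathrm{Id}+\Pi/s_\circ)=1-s_\circ^{-6}<0 .$$
We take $\tau$ small enough that this determinant is negative. No choice so far has involved the controller.

*Step 4: instability.* Take a regular optimal controller. Let $A,B,H$ be the block-diagonal matrices of $\partial g/\partial\xi$, $\partial g/\partial E$ and $\partial h/\partial\xi$. Differentiating the rest-point conditions gives $T'=-HA^{-1}B-y_c$. The closed-loop matrix is
$$\mathcal M=A+B\,zY^{-1}H,\qquad Y=(1+zy_c)\mathrm{Id}-\Omega .$$
Here $Y$ is invertible because $\operatorname{Re}(zy_c)\ge0$ and $\Omega=O(\tau)$. Sylvester's determinant identity gives
$$\det(-\mathcal M)=\frac{\det(-A)\,\det\Psi'}{\det Y}\,\det(\mathrm{Id}-\Omega\Phi').$$

On $\mathcal R_2$, the blocks of $A$ and $\Psi'$ occur in equal pairs, so $\det(-A)$ and $\det\Psi'$ are nonzero squares. Also $\det Y>0$, since $Y$ is complex-linear. Thus $\det(-\mathcal M)<0$, and $\mathcal M$ has a positive real eigenvalue on $\mathcal R_2$.

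For general $m$, group the converters in threes. Then $\Omega$ is block circulant with real blocks, and its symbol $\Omega_0+\zeta\Omega_1+\zeta^{-1}\Omega_{-1}$ does not depend on $m$. Hence there is one continuous matrix function $\mathcal M(\zeta)$ on the unit circle such that
$$\operatorname{spec}\mathcal M=\bigcup_{\zeta^m=1}\operatorname{spec}\mathcal M(\zeta)\quad\text{on every }\mathcal R_m .$$

The case $m=2$ shows that $\mathcal M(1)$ or $\mathcal M(-1)$ has a positive eigenvalue. By continuity, $\mathcal M(\zeta)$ has an eigenvalue with positive real part on an open arc. For every large $m$, this arc contains an $m$-th root of unity. In discrete time, the corresponding eigenvalue of $\mathrm{Id}+\mathcal M$ lies outside the unit disc. This proves (b). ∎

### C. Proof of Theorem 3

*Membership.* The map $T$ is Lipschitz by Lemma 1. It is semialgebraic in a fixed number of variables, so it can be evaluated to any precision in polynomial time. Composing $\mathbf I\mapsto\mathbf T(\mathbf E^{\rm oc}+Z\mathbf I)$ with projection onto the safe set gives a self-map of a cube. Finding an approximate fixed point of such a polynomially computable, polynomially continuous map is in PPAD [15]. Projecting that point gives an approximate equilibrium.

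*Hardness.* We reduce from Pure-Circuit. An instance has nodes, each the output of exactly one gate and the input of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ so that:

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [16, Corollary 2.3].

Use one converter per node, and give weight $2$ to each input of a NOT or NOR gate. For a PURIFY gate from $a$ to $b,c$, add vertices $b',c'$ with
$$w_{b'a}=\tfrac65,\qquad w_{c'a}=w_{bb'}=w_{cc'}=2 .$$
Every vertex has at most four neighbors. Read $s_k\le0.01$ as $0$, read $s_k\ge0.9$ as $1$, and read anything else as $\bot$.

By (12), a vertex reads $0$ if its weighted input is at least $1$, and it reads $1$ if all its inputs read $0$. This verifies NOT, NOR, and PURIFY on inputs in $\{0,1\}$. For an arbitrary PURIFY input there are two cases. If $s_a\ge\frac12$, then $c'$ reads $0$ and $c$ reads $1$. If $s_a\le\frac12$, then $s_{b'}^2\ge0.4-10^{-4}$, so $s_{b'}>\frac12$ and $b$ reads $0$.

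The network has linear size, and its admittances come from a finite list independent of the instance. Round them to rational $RL$ values so that the network stays in the class and (11) holds within $\tau^3$. Round the setpoints and choose $\rho_0$ so that $T$ changes by at most $\tau^3/2$. With $\varepsilon=\tau^3/2$, Lemma 5 applies to every $\varepsilon$-equilibrium.

The second equation of (12) lets us compute nonnegative rationals within $O(\tau)$ of the $s_k$. These also satisfy the first equation with error $O(\tau)$, so for small $\tau$ they decode to a solution. ∎

### D. Relation to Exact Thévenin Models

The negative results are not caused by a converter ignoring its own effect on the bus voltage. Divide all network impedances by $N$ and place $N$ converters at each bus. The network stays in $\mathcal N(\kappa x,\delta)$, and each converter's true Thévenin impedance is within $\kappa x/N$ of $jx$.

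Theorem 2 holds unchanged for these networks. Converters at one bus carry equal currents at equilibrium, and their synchronized motions reproduce the original dynamics.

Now consider an $\varepsilon'$-Nash equilibrium of the game in which each converter minimizes its cost given the other currents. Each current minimizes $f(\cdot\,;E_k)$ to within $\varepsilon'+O(1/N)$. By uniqueness and compactness, it lies within $\varepsilon$ of $T(E_k)$ for suitable constants $N$ and $\varepsilon'$. The bus averages then form an $\varepsilon$-equilibrium of the original network. So finding an approximate Nash equilibrium is also PPAD-hard.

## VI. Conclusion

For $(P,V^2)$ tracking with common inductive filters on strong $RL$ networks and small regularization, the guarantee for one converter extends to networks of every size when
$$\gamma>\frac{X^2}{16\,x\,(x+X)} .$$
When the inequality is strictly reversed, no regular local controller provides that extension. A larger voltage weight, a larger filter or a stronger grid can restore it, but retuning the dynamics cannot.

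The analysis has limits. We do not decide the case of equality or give explicit values for the smallness constants. The unstable networks are specially constructed and the tolerance $\varepsilon$ is small, so the results exclude universal guarantees without predicting large oscillations on typical grids. Below the threshold we prove convergence of (8), and not of Algorithm 1 of [1]. Lossy filters and line dynamics remain to be studied.

## References

[1] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[2] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Geometry of the feasible output regions of grid-interfacing inverters with current limits," arXiv:2503.13788, 2025.

[3] M. A. Desai, X. He, L. Huang, and F. Dörfler, "Saturation-informed current-limiting control for grid-forming converters," arXiv:2404.07682, 2024.

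[4] A. Iraniparast and D. Groß, "Stability and convergence of multi-converter systems using projection-free power-limiting droop control," arXiv:2602.16036, 2026.

[5] W. Zhou and Y. Gu, "An energy-based framework for transient stability of grid-forming converter networks with current limiting," arXiv:2609.36978, 2026.

[6] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315, 2026.

[7] L. Huang et al., "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[8] M. Farivar, L. Chen, and S. Low, "Equilibrium and dynamics of local voltage control in distribution systems," *IEEE Conf. Decision and Control*, 2013.

[9] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control of Network Systems*, 2019.

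[10] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," arXiv:1512.07315, 2015.

[11] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, 2003.

[12] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do," arXiv:2304.04282, 2023.

[13] I. Dobson and L. Lu, "Voltage collapse precipitated by the immediate change in stability when generator reactive power limits are encountered," *IEEE Trans. Circuits and Systems I*, 1992.

[14] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," *IEEE Control Systems Letters*, 2023.

[15] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Computing*, 2010.

[16] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149, 2022.

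## Appendix A: Proof of Lemma 2

Let $R=x^2$, $L=(1+\kappa_1)x$, $\ell=|I|^2$, $F=\Psi(E)$ and $\eta=|F|$. Since $V=F+(R+jL)I$,
$$FI^*=P+jQ-(R+jL)\ell,\qquad \eta^2=v-2(RP+LQ)+(R^2+L^2)\ell . \tag{15}$$
Also $v\ell=P^2+Q^2$. The first identity in (15) determines $I$ and $E=F+zI$ smoothly from $(F,P,Q,\ell)$. With $\mu=\nu/|E|\ge0$, conditions (5) become
$$\bar P-P=2\mu P,\qquad \gamma x(\bar v-v)=\mu(Q-x\ell),\qquad \mu(1-\ell)=0. \tag{16}$$

For a number $b_0\in(0,\kappa_1/2)$ chosen below, set
$$Q_0=x(1+b_0),\qquad \bar P=R+\sqrt{1-(L-Q_0)^2},\qquad \bar v=\bar P^2+Q_0^2 .$$
The state with $F=1$ and $(P,Q,\ell)=(\bar P,Q_0,1)$ meets both setpoints. Call its bus voltage $E^0$. We examine the solutions of (16) in three cases.

**Case 1: $\mu=0$.** Here $P=\bar P$, $v=\bar v$ and $\ell=(\bar P^2+Q^2)/\bar v$, so safety means $|Q|\le Q_0$. By (15), $d\eta^2/dQ\le-L$ on this interval for small $x$. Thus $\eta\ge1$, and each $\eta\geq1$ near $1$ corresponds to exactly one $Q$, with $Q_0-Q=O(\eta-1)$.

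**Case 2: $\mu>0$ and $\eta=1$.** We show that this cannot occur. Whenever $\mu>0$, we have $\ell=1$ and $0<P<\bar P$. Put $a=\bar P-P$ and $d=Q_0-Q$. Equations (15) and (16) give
$$\eta^2=(P-R)^2+(Q-L)^2,\qquad \bar v-v=1-\eta^2+2Ra+2Ld,$$
$$\mathcal D:=a(Q-x)-2\gamma xP(\bar v-v)=0 .$$

For $\eta=1$, the first equation gives
$$a(\bar P+P-2R)=d(2L-Q_0-Q).$$
Hence $0<a\le2|d|$ and $\bar v-v=2Ld(1+O(x))$. If $d<0$, then $\bar v<v$ and $Q>x$, contradicting (16). So $d>0$, and (16) forces $Q=x(1+b)$ with $0<b<b_0$.

Substitution gives $\mathcal D=\frac12x^2d\,\mathcal H$, where
$$\mathcal H(b;b_0,x)=b(2\kappa_1-b_0-b)-8\gamma(1+\kappa_1)+O(x^2)$$
is analytic in all three arguments. At $x=0$, the equation $\mathcal H(b_0;b_0,x)=0$ reads
$$b_0(\kappa_1-b_0)=4\gamma(1+\kappa_1).$$
It has a simple root in $(4\gamma,\kappa_1/2)$ precisely because $\kappa_1^2>16\gamma(1+\kappa_1)$.

Choose $b_0=b_0(x)$ by continuing this root. Then $\partial_b\mathcal H>0$ on $[0,b_0]$ for small $x$. So $\mathcal H<0$ for $0<b<b_0$, contradicting $\mathcal D=0$.

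**Case 3: $\mu>0$ and $\eta$ near $1$.** Cases 1 and 2 show that $E^0$ is the only preimage of $1$ in $\mathcal A$. By compactness and rotation, it suffices to consider states near $E^0$ with $F=\eta$. The saturated states there are parametrized analytically by $(\eta,d)$, and
$$\partial_\eta\mathcal D(1,0)=-x\big(b_0-4\gamma+O(x^2)\big)<0,\qquad \mathcal D(1,d)=-\tfrac12x\,\partial_b\mathcal H(b_0;b_0,x)\,d^2+O(d^3).$$

The zero set of $\mathcal D$ is therefore an analytic curve $\eta=1-cd^2+O(d^3)$ with $c>0$. Along it,
$$a=\frac{L-Q_0}{\bar P-R}\,d+O(d^2),\qquad L>Q_0 .$$
So $\mu=a/(2P)$ is positive exactly when $d>0$. These points satisfy (16), and are optimal by Lemma 1(a).

On this half of the curve, $\sigma=\sqrt{1-\eta}$ extends to an analytic coordinate, which defines $\Gamma$. At $\sigma=0$ we have $dF/d\sigma=0$ and $dQ/d\sigma\ne0$. Since $Q$ is a smooth function of $E$ and $F$, it follows that $r\ne0$. Together with Case 1, this proves the lemma. ∎

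## Appendix B: Proof of Lemma 3

View $I$ as a vector in $\mathbb R^2$, and let $W(I)=(I,1)(I,1)^\top$. Put $N_1=\operatorname{diag}(1,1,0)$, $N_2=\operatorname{diag}(0,0,1)$ and
$$\mathcal W=\{W\succeq0:\ \langle N_1,W\rangle\le1,\ \langle N_2,W\rangle=1\}.$$
The outputs $P$ and $v$ are linear in $W$. Up to a constant, $f(I)=\hat f(W(I))$ for a convex quadratic $\hat f$. Algorithm 1 of [1] projects $W(I)-\alpha\nabla\hat f(W(I))$ onto $\mathcal W$ in the Frobenius norm, obtaining $W^+$. It returns the smallest current $I^+$ with the same outputs as $W^+$.

The current $I^\circ=T(E)$ is a fixed point. Indeed, $W^\circ=W(I^\circ)$ minimizes $\hat f$ over $\mathcal W$ by [1], [2]. The map $I\mapsto(P,v)$ is also injective on the disc, since $P$ determines $p$ and $v$ increases with $q$. So the controller is optimal. It remains to prove regularity when $\lambda>0$.

*Quadratic growth.* By (5), the quadratic $\langle\nabla\hat f(W^\circ),W(I)\rangle+\lambda|I|^2$ is stationary at $I^\circ$. Its leading coefficient is $\rho+\lambda-\gamma x^2(\bar v-v)=\nu|E|>0$. For a suitable scalar $\sigma$, the matrix
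$$S=\nabla\hat f(W^\circ)+\lambda N_1+\sigma N_2$$
is therefore positive semidefinite, with kernel spanned by $(I^\circ,1)$. By convexity,
$$f(I)-f(I^\circ)\ge\nu|E|\,|I-I^\circ|^2\qquad\text{for }|I|=1. \tag{17}$$

*Smoothness.* Let $[\,\cdot\,]_+$ denote the positive part of a symmetric matrix. The matrix $[M-\lambda'N_1-\sigma'N_2]_+$ is the projection of $M$ onto $\mathcal W$ whenever $\lambda'>0$ and both linear constraints hold with equality.

At the fixed point, take $(\lambda',\sigma')=\alpha(\lambda,\sigma)$. The argument of $[\,\cdot\,]_+$ is then $W^\circ-\alpha S$, which has one positive and two negative eigenvalues. Near this matrix, $[\,\cdot\,]_+$ is analytic and has rank one. Its derivative there is a positive semidefinite operator whose kernel consists of the matrices annihilating $(I^\circ,1)$. No nonzero combination of $N_1$ and $N_2$ is in this kernel.

The implicit function theorem thus determines $(\lambda',\sigma')$ analytically. Consequently $W^+=W(I^+)$, where $|I^+|=1$ and $I^+$ is analytic in $(I,E)$.

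*Nondegeneracy.* Since $I^+$ lies on the unit circle, $\partial I^+/\partial I$ has eigenvalues $0$ and $\chi$, where $\chi$ is the derivative of the induced circle map. The step-size bound gives the standard projected-gradient inequality
$$\hat f(W^+)\le\hat f(W')+\frac1{2\alpha}\|W'-W(I)\|^2\qquad\text{for all }W'\in\mathcal W .$$
Take $|I|=1$ near $I^\circ$ and $W'=(1-t)W(I)+tW^\circ$. By (17),
$$f(I^+)-f(I^\circ)\le(1-t+Ct^2)\big(f(I)-f(I^\circ)\big).$$
The factor is below $1$ for small $t>0$. By (17), $f$ has a nondegenerate minimum on the circle, so $\chi^2<1$. Hence $\partial I^+/\partial I-\mathrm{Id}$ is nonsingular, and the controller is regular. ∎
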